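# The Price of Determinism in Finite-Memory Control of Partially-Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision-maker with M memory states controls a discounted, partially-observed Markov decision process with N internal states. We ask how much further from the optimum it must be if it may not randomize and is given no additional memory. The answer depends on whether the initial state distribution is known at design time.

Suppose first, as in Platzman's formulation, that one design must serve every initial distribution. If a randomized strategy is within ε of the optimum, we show that a deterministic strategy with the same memory is within $\varepsilon^{1-o(1)}$, uniformly in M. It is even enough that the value function be within ε of a maximum of M linear functions. Thus randomization never changes the exponent at which the error decays with memory.

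If the initial distribution is known, the guarantee falls to order $\varepsilon^\theta$, where $\theta=\ln(1/\beta)/\ln(N/\beta)$ and β is the discount factor. An example shows that this exponent is best possible, up to a term $\ln\ln N+O(1)$ in its denominator.

---

The value function of a partially-observed Markov decision process (POMDP) is convex, and is commonly approximated by a maximum of finitely many linear functions [17]. Under a special condition, the linear pieces are the states of a deterministic automaton that realizes an optimal strategy [18]. In general they are not, because an observation may scatter the distributions served by one piece among several others. Hansen [6] deals with this by adding memory states. Grześ, Poupart and Hoey [5] consider using one memory state per piece, with transitions chosen at a witness distribution, as a heuristic. Kutay, Eryilmaz and Shroff [10] bound the loss of an automaton built from quantized distributions, under a stability condition on the filter.

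Platzman [14] took another route and allowed the decision-maker (DM) to randomize. His linear program, which reappears in [15], improves a strategy at fixed memory. He credited the success of the method largely to the power of randomization to stand in for memory. This leads to our question. *If a randomized strategy is nearly optimal, how nearly optimal is the best deterministic strategy of the same size?*

Earlier comparisons suggest a pessimistic answer. Randomized memoryless strategies can be arbitrarily better than deterministic ones [16]. In hypothesis testing, randomization can save arbitrarily many states [8]. For a fixed testing problem it saves a bounded number of bits [7], but it can multiply the error exponent by an arbitrarily large factor [2]. General results that eliminate randomization from POMDP strategies [4, 12] do not preserve the memory size. We know of no earlier inequality that bounds one optimality gap by the other at equal memory.

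A feature of [14] turns out to be decisive. There the strategy is designed *before* the initial distribution is known, and only the initial memory state is chosen afterward. One might expect this to favor randomization, as a hedge. Let the state be constant and unobserved, and let decision i earn a total reward of one unless the state is i. With one memory state, the uniform mixture is within 1/N of the optimum for every initial distribution. Each deterministic rule falls short by 1 for some distribution. Were the distribution known, a deterministic rule would be optimal.

At high accuracy the situation is reversed. When the design must serve all initial distributions, determinism turns an error ε into at most $\varepsilon^{1-o(1)}$ (Theorem 1). No assumption of stability, positivity or smoothness is needed. When the distribution is known, determinism can turn ε into a small power of ε, and we identify that power asymptotically in N (Theorems 2 and 3).

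Section 1 sets out the model. Section 2 develops the geometric estimates, and Section 3 constructs the deterministic strategy. Section 4 treats a known initial distribution, and Section 5 shows that discounting is needed. The lower-bound example is in Section 6. Section 7 records borrowed ideas and open questions.

## 1. THE MODEL

### The POMDP

There are N internal states, finitely many decisions k, and finitely many observations ℓ = 1,…,L. Entry (i,j) of the matrix $P(\ell|k)$ is the probability that decision k, in state i, leads to state j and observation ℓ. The expected rewards of decision k form a column vector $q(k)$. We assume 0 < β < 1 and normalize the rewards so that

$$0\le q_i(k)\le 1-\beta. \tag{1.1}$$

Every strategy then has a discounted performance in [0,1].

A *flow* is a nonnegative row N-vector ξ, and |ξ| is the sum of its entries. The state distributions π are the flows with |π| = 1. Let $v^*(\pi)$ be the optimal performance with unrestricted memory, extended to flows by positive homogeneity. It is convex and continuous, and satisfies [18]

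$$v^*(\xi)=\max_k\Big\{\xi q(k)+\sum_\ell v^*\big(\beta\xi P(\ell|k)\big)\Big\}. \tag{1.2}$$

### The Decision Strategy

As in [14], an *action* $a=[k,m_1,\dots,m_L]$ names a decision and a next memory state $m_\ell\in\{1,\dots,M\}$ for each observation. An M-state *strategy* φ assigns to each memory state m a probability distribution $\phi^m$ on actions. It is *deterministic* if every $\phi^m$ is a point mass.

Given column vectors $w_1,\dots,w_M$, put

$$y_a=q(k)+\beta\sum_\ell P(\ell|k)\,w_{m_\ell}. \tag{1.3}$$

The value vectors $v_m(\phi)$ are the unique solution of $w_m=\sum_a\phi^m_a\,y_a$, m = 1,…,M.

### Two Measures of Suboptimality

The *gap at π* and the *uniform gap* of φ are

$$\Delta(\phi,\pi)=v^*(\pi)-\max_m\pi v_m(\phi),\qquad E(\phi)=\max_\pi\Delta(\phi,\pi). \tag{1.4}$$

The uniform gap is the quantity controlled by Platzman's bounds: equations (2.1) and (2.12) of [14] show that it is at most the difference $J_+^*-J_-$ monitored there. Let $E_r(M)$ and $E_d(M)$ be the least uniform gaps of randomized and of deterministic M-state strategies.

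Vectors $w_1,\dots,w_M$ form an *ε-envelope* if

$$v^*(\pi)-\varepsilon\le\max_m\pi w_m\le v^*(\pi)\quad\text{for all }\pi. \tag{1.5}$$

Let $E_0(M)$ be the infimum of those ε for which an ε-envelope of M vectors exists. The value vectors of φ form an E(φ)-envelope, so

$$E_0(M)\le E_r(M)\le E_d(M). \tag{1.6}$$

## 2. PERFORMANCE BOUNDS

Fix an ε-envelope, with 0 < ε < 1.

### Regret and Local Norms

The *regret* of a vector w at a flow ξ is $g(w,\xi)=v^*(\xi)-\xi w$. Call w *admissible* if its regret is nonnegative at every flow. For admissible w and a *level* b ≥ 1, define

$$g_b(w,\xi)=g(w,\xi)+b\varepsilon|\xi|, \tag{2.1}$$

$$n_b(w,\zeta)=\min\{g_b(w,\xi')+g_b(w,\xi'')\;:\;\xi',\xi''\ge0,\ \xi'-\xi''=\zeta\}. \tag{2.2}$$

Since $g_b(w,\cdot)$ is convex, homogeneous and at least $b\varepsilon|\xi|$, the function $n_b(w,\cdot)$ is a norm on row vectors. The definitions give, for 1 ≤ b ≤ B,

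$$n_b(w,\zeta)\le b\,n_1(w,\zeta),\qquad n_b(w,\zeta)\le n_B(w,\zeta), \tag{2.3}$$

$$b\varepsilon|\xi|\le n_b(w,\xi)\le g_b(w,\xi)\quad\text{for flows }\xi. \tag{2.4}$$

An action is *greedy at* a flow c if it maximizes $c\,y_a$. We then call c a *witness* for the action.

**Lemma 1 (One Transition).** Let $a=[k,m_1,\dots,m_L]$, let ξ be a flow, and put

$$\xi_\ell=\beta\xi P(\ell|k),\qquad h(\xi,k)=v^*(\xi)-\xi q(k)-\sum_\ell v^*(\xi_\ell).$$

Then $0\le h(\xi,k)\le g(y_a,\xi)$, so that $y_a$ is admissible. For every level b,

$$\sum_\ell g_b(w_{m_\ell},\xi_\ell)\le g_b(y_a,\xi),\qquad \sum_\ell n_b(w_{m_\ell},\xi_\ell)\le n_b(y_a,\xi). \tag{2.5}$$

If a is greedy at c, then $g(y_a,c)\le\varepsilon|c|$.

*Proof.* By (1.2), h ≥ 0. By (1.3),

$$g(y_a,\xi)=h(\xi,k)+\sum_\ell g(w_{m_\ell},\xi_\ell). \tag{2.6}$$

Together with $\sum_\ell|\xi_\ell|=\beta|\xi|$, this gives the bound on h and the first half of (2.5). For the second half, apply the first to the flows ξ′ and ξ″ that attain $n_b(y_a,\xi)$.

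Finally, at ξ = c we can choose k with h = 0 and, by (1.5), successors with $g(w_{m_\ell},\xi_\ell)\le\varepsilon|\xi_\ell|$. A greedy action does at least as well. □

### Choice of a Witness

The next lemma replaces w by the vector of a single action. The increase in regret is bounded by the old norm at level b. In return, the new norm at level 1 is much smaller than that old norm.

**Lemma 2 (Smooth Witness).** Let w be admissible and b ≥ 2. There is an action whose vector $y=y_a$ satisfies, for all flows ξ,

$$g(y,\xi)\le g(w,\xi)+5N\,n_b(w,\xi), \tag{2.7}$$

$$n_1(y,\xi)\le 12N\,b^{-1/2}\,n_b(w,\xi). \tag{2.8}$$

*Proof.* The set $Q=\{\xi\ge0: g_b(w,\xi)\le1\}$ is compact and convex, has interior points, and contains 0. By John's theorem [9], there are a Euclidean norm ‖·‖ and a point $c_0$ such that Q contains the ball of radius 1 about $c_0$ and lies in the concentric ball of radius N. Hence ‖ξ‖ ≤ 2N on Q, and therefore

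$$\|\zeta\|\le 2N\,n_b(w,\zeta)\quad\text{for all }\zeta. \tag{2.9}$$

Let c maximize $g_b(w,\xi)-4\|\xi-c_0\|^2$ over Q, and let a be greedy at c. Since $0\le g_b\le1$ on Q, we have $\|c-c_0\|\le\frac12$. So $c\pm\zeta\in Q$ whenever $\|\zeta\|\le\frac12$. Comparing c with these two points gives

$$g_b(w,c+\zeta)+g_b(w,c-\zeta)-2g_b(w,c)\le8\|\zeta\|^2. \tag{2.10}$$

On flows, $g_1(y,\cdot)$ differs from $g_b(w,\cdot)$ by a linear function, so it also satisfies (2.10). By Lemma 1, $g_1(y,c)\le2\varepsilon|c|\le2/b$. Writing 2ζ = (c+ζ) − (c−ζ), we obtain

$$2\,n_1(y,\zeta)\le 8\|\zeta\|^2+4/b .$$

Take $\|\zeta\|=(2b)^{-1/2}\le\frac12$. By homogeneity, $n_1(y,\zeta)\le4\sqrt2\,b^{-1/2}\|\zeta\|$ for all ζ. With (2.9), this proves (2.8).

Next, $f(\xi)=g_b(w,\xi)-g(y,\xi)$ extends to a linear function. It is at most 1 on Q, and $f(c)\ge(b-1)\varepsilon|c|\ge0$. So $f(\zeta)=f(c+\zeta)-f(c)\le1$ whenever $\|\zeta\|\le\frac12$. It follows that $|f(\xi)|\le2\|\xi\|\le4N\,n_b(w,\xi)$. Since

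$$g(y,\xi)=g(w,\xi)+b\varepsilon|\xi|-f(\xi),$$

(2.7) follows from (2.4). □

### Choice of a Level

Fix 0 < δ ≤ 1 and put

$$s_i=3N(100N/\delta)^i\quad(i=0,\dots,N+1),\qquad \Lambda=s_{N+1},\qquad B=e^\Lambda. \tag{2.11}$$

Between levels 1 and B, the local norm grows at different rates in different directions. There are only N directions, so these rates leave a gap.

**Lemma 3 (Separation of Scales).** For each admissible w there is an index $i\in\{0,\dots,N\}$ such that, for all 1 ≤ b ≤ B and all ζ,

$$n_b(w,\zeta)\le Ne^{s_i}\,n_1(w,\zeta)+Nb\,e^{-s_{i+1}}\,n_B(w,\zeta). \tag{2.12}$$

*Proof.* Omit the argument w. By John's theorem for symmetric bodies, each of $n_1$ and $n_B$ lies between a Euclidean norm and $\sqrt N$ times that norm. Choose a basis $u_1,\dots,u_N$ orthogonal for both Euclidean norms. For $\zeta=\sum_j\zeta_ju_j$, the Cauchy–Schwarz inequality gives

$$\sum_j|\zeta_j|\,n(u_j)\le N\,n(\zeta)\quad\text{for } n=n_1\text{ and for } n=n_B. \tag{2.13}$$

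One of the N+1 disjoint intervals $(s_i,s_{i+1})$ contains none of the N numbers $\ln[n_B(u_j)/n_1(u_j)]$. By (2.3), each j then satisfies one of

$$n_b(u_j)\le n_B(u_j)\le e^{s_i}n_1(u_j),\qquad n_b(u_j)\le b\,n_1(u_j)\le b\,e^{-s_{i+1}}n_B(u_j).$$

The triangle inequality and (2.13) give (2.12). □

## 3. A DETERMINISTIC STRATEGY FOR ALL INITIAL DISTRIBUTIONS

### The Construction

We keep one memory state for each vector of the envelope, and treat the memory states separately.

**WITNESS SELECTION PROCEDURE (FOR MEMORY STATE m):**

1. Find an index i that satisfies Lemma 3 for $w=w_m$.
2. Set $b=e^{30Ns_i}$. Note that 2 ≤ b ≤ B.
3. Let d(m) be the action given by Lemma 2 for $w_m$ and b.

The DM following d does not know its true state distribution, which may drift far from the witnesses. By (2.4) and (2.7), one step can multiply $g_B$ by as much as 5N+1. We must show that such factors do not compound. The reason is that a step with a substantial increase also makes the ratio $n_1/g_B$ very small, and this ratio needs many steps to recover.

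Both effects are recorded by the potential

$$\Phi(w,\xi)=\min_{1\le\lambda\le\Lambda}\frac{g_B(w,\xi)+e^\lambda\, n_1(w,\xi)}{\lambda}. \tag{3.1}$$

**Lemma 4.** For every memory state m and every flow ξ,

$$\Phi(y_{d(m)},\xi)\le(1+\delta)\,\Phi(w_m,\xi).$$

The proof is deferred to the appendix.

### The Main Result

**Theorem 1.** Suppose that an ε-envelope of M vectors exists, where 0 < ε < 1. Let $T=\lceil\ln\varepsilon/\ln\beta\rceil$. Then some deterministic M-state strategy d has

$$E(d)\le\varepsilon\,\exp\!\Big((100N)^{N+2}\;T^{\,1-1/(N+2)}\Big). \tag{3.2}$$

In particular, this holds whenever a randomized M-state strategy has uniform gap at most ε.

*Proof.* Let d be given by the procedure. Given π, start in a memory state $m_0$ with $g(w_{m_0},\pi)\le\varepsilon$.

Each observation string of length t determines a memory state m and a flow

$$\xi=\beta^t\,\pi P(\ell_1|k_1)\cdots P(\ell_t|k_t),$$

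where $k_1,\dots,k_t$ are the decisions that d makes along the string. Write $\sum_{(t)}$ for a sum over these strings, and k(m) for the decision in d(m). Then $\sum_{(t)}|\xi|=\beta^t$. Put $S_t=\sum_{(t)}\Phi(w_m,\xi)$.

For a = d(m), apply (2.5) with the λ that attains $\Phi(y_a,\xi)$, and then apply Lemma 4:

$$\sum_\ell\Phi(w_{m_\ell},\xi_\ell)\le\Phi(y_a,\xi)\le(1+\delta)\,\Phi(w_m,\xi).$$

Taking λ = 1 and using (2.4), we have $S_0\le(1+B+2e)\varepsilon\le2B\varepsilon$. Hence

$$S_t\le2B\varepsilon(1+\delta)^t. \tag{3.3}$$

The definition of h telescopes to

$$v^*(\pi)-\pi v_{m_0}(d)=\sum_{t<T}\sum\nolimits_{(t)}h(\xi,k(m))+\sum\nolimits_{(T)}\big[v^*(\xi)-\xi v_m(d)\big]. \tag{3.4}$$

By (1.1), the last sum is at most $\beta^T\le\varepsilon$. By Lemma 1, (3.1) and Lemma 4,

$$h(\xi,k(m))\le g(y_{d(m)},\xi)\le\Lambda\,\Phi(y_{d(m)},\xi)\le\Lambda(1+\delta)\,\Phi(w_m,\xi).$$

Combining this with (3.3) and (3.4),

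$$E(d)\le\varepsilon\,\big(1+2T\Lambda\,e^{\Lambda+\delta T}\big). \tag{3.5}$$

Now take $\delta=T^{-1/(N+2)}$, and let $\tau=T^{1-1/(N+2)}$. Then $\Lambda=3N(100N)^{N+1}\tau$, $\delta T=\tau\le\Lambda$, and $T\le\tau^2\le\Lambda^2$. The factor multiplying ε in (3.5) is therefore at most $3\Lambda^3e^{2\Lambda}\le e^{3\Lambda}$. This gives (3.2). □

**Corollary 1.** In any discounted POMDP, $E_0(M)=0$ implies $E_d(M)=0$. If $E_0(M)>0$ for all M, then

$$\lim_{M\to\infty}\frac{\ln E_d(M)}{\ln E_r(M)}=\lim_{M\to\infty}\frac{\ln E_d(M)}{\ln E_0(M)}=1. \tag{3.6}$$

*Proof.* For fixed N and β, the right side of (3.2) is $\varepsilon^{1-o(1)}$ as ε → 0. This proves the first assertion. Finite-horizon value functions provide envelopes of any desired accuracy [17], so $E_0(M)\to0$. Apply Theorem 1 with $\varepsilon=2E_0(M)$, and use (1.6). □

For instance, if one of the three quantities in (1.6) is $M^{-\alpha+o(1)}$, then so are the other two, with the same α. The same holds for a rate $e^{-(\alpha+o(1))M}$. The exponent achievable by deterministic automata is thus determined by the shape of $v^*$ alone.

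### Strong Discounting

For small β, a simpler witness gives a bounded ratio.

**Proposition 1.** If β < 1/N, then for every M,

$$E_d(M)\le\frac{N(1-\beta)}{1-N\beta}\,E_r(M).$$

*Proof.* Given φ, let $w_m=v_m(\phi)$ and ε = E(φ). Let $R_m$ be the polytope of distributions at which $\pi w_m$ is maximal. Use only the memory states with $R_m$ nonempty; they suffice as successors in greedy actions. Let d(m) be greedy at the centroid $c_m$ of $R_m$.

The affine function $f_m(\pi)=\pi w_m+\varepsilon-\pi v_m(d)$ satisfies $f_m(\pi)\ge v^*(\pi)-\pi v_m(d)\ge0$ on $R_m$. Let $F=\max_m\max_{R_m}f_m$, so that E(d) ≤ F.

Since $w_m$ is a mixture of the vectors $y_a$, we have $c_mw_m\le c_my_{d(m)}$. Also, the distribution that follows $c_m$ on observation ℓ lies in $R_{m_\ell}$. Hence $f_m(c_m)\le\varepsilon+\beta(F-\varepsilon)$.

A nonnegative affine function on a convex body of dimension at most N−1 is at most N times its value at the centroid (the Minkowski–Radon inequality). So $F\le N[(1-\beta)\varepsilon+\beta F]$, and the assertion follows. □

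The introductory example has ratio N, so this bound is tight as β → 0.

## 4. A KNOWN INITIAL DISTRIBUTION

Lemma 2 needs a good action at a witness that the process may never visit. A strategy tailored to a single π need not supply one. What remains available is the sparsity of Platzman's efficient strategies.

**Theorem 2.** Let $\theta=\ln(1/\beta)/\ln(N/\beta)$. For each M-state strategy φ there is a deterministic M-state strategy d such that, for every π,

$$\Delta(d,\pi)\le(N+1)\,\Delta(\phi,\pi)^\theta, \tag{4.1}$$

$$\Delta(d,\pi)\le\Big(\frac{N+\beta}{1-\beta}\Big)^{NM}\Delta(\phi,\pi). \tag{4.2}$$

*Proof.* We first make φ sparse, as in Propositions 1 and 2 of [14]. With $w_m=v_m(\phi)$, each $w_m$ lies in the convex hull of the $y_a$. It is dominated entrywise by a boundary point of that hull, which is a mixture of at most N of the $y_a$. These mixtures define a strategy whose value vectors are at least $w_m$, by monotonicity of (1.3). So we may assume that each $\phi^m$ uses at most N actions.

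Let d(m) be a most probable action under $\phi^m$. We can then realize φ by tossing, at each step, an independent coin that shows heads with probability 1/N. On heads the DM takes d(m). On tails it draws from the remaining part of $\phi^m$.

Fix π and a best initial memory state for φ, and write Δ = Δ(φ,π). Let $r_t\ge0$ be the shortfall from $v^*(\pi)$ of a DM who follows d for t steps and φ thereafter. This is the behavior of φ conditioned on t initial heads. Conditioned on the complementary event, the performance is at most $v^*(\pi)$. Hence

$$r_t\le N^t\Delta,\qquad \Delta(d,\pi)\le r_\infty\le r_t+\beta^t. \tag{4.3}$$

If Δ = 0, let t → ∞. Otherwise take $t=\lceil\ln(1/\Delta)/\ln(N/\beta)\rceil$. Then $\beta^t\le\Delta^\theta$ and $N^t\Delta\le N\Delta^\theta$, which proves (4.1).

For (4.2), let A be β times the NM × NM transition matrix of internal and memory state under d. Let $\chi(z)=\sum_t\chi_tz^t$ be its characteristic polynomial. Now $r_t-r_\infty$ is a fixed linear function of $A^t$. The Cayley–Hamilton theorem therefore gives $\chi(1)\,r_\infty=\sum_t\chi_tr_t$.

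The roots of χ have modulus at most β. So $|\chi(1)|\ge(1-\beta)^{NM}$ and $|\chi_t|\le\binom{NM}{t}\beta^{NM-t}$. With (4.3), this proves (4.2). □

*Remark.* By (4.2), the ratio of the two gaps is bounded when N, M and β are fixed. For fixed N and β, a loss in the exponent can appear only as M grows. Section 6 shows that it does appear.

## 5. THE UNDISCOUNTED CASE

Neither theorem extends to the long-run average reward. Take an unobserved system with states 1 and 2, and an absorbing goal that pays one unit per step. Decision i moves state i to the goal and leaves the other state unchanged.

With M = 1, the uniform mixture has gain 1 from every state, so its gap is zero. Each deterministic strategy has uniform gap 1, and gap ½ at the uniform distribution on {1,2}.

## 6. AN EXAMPLE

In this example the DM needs all of its memory to count ticks. It can escape a distant fine only by varying its decision between ticks. A coin does this without using memory.

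**Theorem 3.** Let p, r ≥ 2 be integers and let N ≥ 2p(r+1). For every β and M, there are an N-state POMDP satisfying (1.1), a distribution π, and an M-state strategy φ such that

$$\Delta(\phi,\pi)=\frac{1-\beta}{3}\,\beta^{pM-1}\,r^{-(p-1)M}, \tag{6.1}$$

while every deterministic M-state strategy d has

$$\Delta(d,\pi)\ge\frac{1-\beta}{3M^2}\,\beta^{pM-1}. \tag{6.2}$$

*Proof.* The internal state consists of a *phase* u ∈ {0,…,p−1}, a *token* σ ∈ {0,…,r}, and a *bit* z. Any further states are unreachable. A decision consists of a *report* m ∈ {1,…,M} and a *color* j ∈ {1,…,r}. A transition has three parts.

1. The phase advances by one, modulo p. The observation is "tick" if the old phase is p−1, and is blank otherwise.
2. Let $m^+=\min\{m+1,M\}$ on a tick, and $m^+=m$ otherwise. The bit is drawn afresh with mean $x^+=m^+/M$. We say that the report $m^+$ is *due* at the next step.
3. A zero token remains zero. If the old phase is 0, a nonzero token is set to j. In the other phases, a token different from j is set to 0. A token equal to j is kept, unless there is a tick and m = M. In that event a fine of 1 is charged and the token is set to 0.

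The cost of the step is

$$(z-m/M)^2-\beta x^+(1-x^+)+\text{fine}.$$

It lies in [−¼, 2], so the reward (1−β)(2 − cost)/3 satisfies (1.1). Under π, the phase is 0, the token is 1, and the bit has mean 1/M. Thus report 1 is due.

The observations are the same on every sample path. So if report $m^*$ is due and $x=m^*/M$, the first term of the cost has mean $(m-m^*)^2/M^2+x(1-x)$. The terms x(1−x) telescope against the second term. Up to a constant independent of the strategy, the expected discounted cost equals the *loss*

$$\mathbb E\sum_{t\ge0}\beta^t\Big[\frac{(m_t-m_t^*)^2}{M^2}+\text{fine}_t\Big]. \tag{6.3}$$

A DM who always reports what is due, and changes color at the second step, has zero loss. Hence every gap is (1−β)/3 times the corresponding loss.

Let φ, in memory state m, report m, choose a uniform color, and move to memory state $m^+$. Divide time into blocks of p steps. Started in memory state 1, φ is fined exactly when the color is constant within each of the first M blocks. This has probability $r^{-(p-1)M}$, and the fine falls at time pM−1. The loss is $\beta^{pM-1}r^{-(p-1)M}$.

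Any other start loses more. It incurs an initial reporting error and pays the fine earlier with higher probability. This proves (6.1).

A deterministic strategy, from any start, produces a single sequence of decisions. If it makes a report that is not due before time pM, its loss is at least $\beta^{pM-1}/M^2$. Otherwise all M reports occur, so each report belongs to exactly one memory state. The color is then constant within each of the first M blocks, and the fine is certain. This proves (6.2). □

**Corollary 2.** Fix N ≥ 12 and β. Suppose that (4.1) remains true for all N-state POMDPs and all M with an exponent θ′ > 0 and some constant C(N,β), even when d may depend on π. Then θ′ < 1. Moreover, as N → ∞,

$$\theta'\le\frac{\ln(1/\beta)}{\ln(N/\beta)-\ln\ln N-O(1)}. \tag{6.4}$$

*Proof.* Letting M → ∞ in Theorem 3 gives

$$\frac1{\theta'}\ge1+\frac{(1-1/p)\ln r}{\ln(1/\beta)}.$$

For the first assertion take p = r = 2. For the second take $p=\lceil\ln N\rceil$ and $r=\lfloor N/2p\rfloor-1$. □

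For instance, with twelve internal states and β = 0.9, the randomized gap in this family is eventually below the fourth power of the best deterministic gap.

There is no conflict with Theorem 1, because the *uniform* gap of φ is not exponentially small. Start in the last phase, with a nonzero token and report M due. Then φ has loss at least min{1/r, 1/M²}, whichever memory state it starts in.

## 7. CONCLUDING REMARKS

Several ingredients come from earlier work. The model and the separation of design from initialization are Platzman's [14]. So is the bound of N actions per memory state; see also [13]. Choosing each action greedily at a witness is the construction considered in [5]. The quadratic cost in Section 6 is Brier's scoring rule [3].

The unit balls dual to the norms (2.2) are, up to translation, Macbeath regions [11] of the set of admissible vectors. Such regions are a standard tool for approximating convex bodies by polytopes [1]. Touching a convex function from above with a paraboloid, as in Lemma 2, is a familiar way to find a point of smoothness. What we add is the choice of a level for each memory state, and the potential (3.1) that prevents the errors from compounding.

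Theorem 1 is an asymptotic existence result. Its constant is very large, and its witnesses are defined through $v^*$. We have not determined whether $E_d(M)/E_r(M)$ is bounded by a function of N and β when β ≥ 1/N. For a known initial distribution, the term ln ln N separates Theorem 2 from Corollary 2. Also, the POMDP in Theorem 3 changes with M, and we do not know the largest loss of exponent that a single POMDP can exhibit.

## APPENDIX

### Proof of Lemma 4

Write $w=w_m$, $y=y_{d(m)}$ and $s=s_i$. Then $b=e^{30Ns}$ and $s_{i+1}=100Ns/\delta\le\Lambda$. Since s ≥ 3N, we have $e^s\ge12N^2$. Put

$$G=g_B(w,\xi),\qquad\mu=n_1(w,\xi),\qquad\omega=n_b(w,\xi).$$

By (2.4), (2.3) and Lemma 3, we have three bounds on ω:

$$\omega\le G,\qquad\omega\le b\mu,\qquad\omega\le Ne^s\mu+Nb\,e^{-100Ns/\delta}G. \tag{A.1}$$

Also $12Nb^{-1/2}\le e^{-14Ns}$. So Lemma 2 gives, for any λ′ ∈ [1,Λ],

$$\Phi(y,\xi)\le\frac{G+C(\lambda')\,\omega}{\lambda'},\qquad C(\lambda')=5N+e^{\lambda'-14Ns}. \tag{A.2}$$

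Let λ attain the minimum in (3.1), so that $\Phi(w,\xi)=(G+e^\lambda\mu)/\lambda$. There are three cases, each using one of the bounds (A.1).

*Case 1: λ ≤ 2s.* Take λ′ = 7Nλ. Then λ′ ≤ 14Ns ≤ Λ and C(λ′) ≤ 5N+1. Since ω ≤ G,

$$\Phi(y,\xi)\le\frac{(5N+2)\,G}{7N\lambda}\le\frac G\lambda\le\Phi(w,\xi).$$

*Case 2: 2s < λ ≤ 62Ns/δ.* Take λ′ = λ. We have

$$C(\lambda)\,Ne^s=5N^2e^s+Ne^{s-14Ns}e^\lambda\le\tfrac12e^{2s}+\tfrac12e^\lambda\le e^\lambda. \tag{A.3}$$

In particular $C(\lambda)N\le e^\lambda$. Since δ ≤ 1,

$$C(\lambda)\,Nb\,e^{-100Ns/\delta}\le e^{(62+30-100)Ns/\delta}\le e^{-1/\delta}\le\delta. \tag{A.4}$$

The third bound in (A.1), with (A.2)–(A.4), gives

$$\Phi(y,\xi)\le\frac{(1+\delta)G+e^\lambda\mu}{\lambda}\le(1+\delta)\,\Phi(w,\xi).$$

*Case 3: λ > 62Ns/δ.* Take λ′ = λ/(1+δ). Then λ′ ≥ 31Ns and λ − λ′ ≥ δλ/2 ≥ 31Ns. Hence $C(\lambda')\le e^{\lambda'}$ and $C(\lambda')\,b\le e^\lambda$. Since ω ≤ bμ,

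$$\Phi(y,\xi)\le(1+\delta)\,\frac{G+e^\lambda\mu}{\lambda}=(1+\delta)\,\Phi(w,\xi).\qquad\square$$
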